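# Measuring Sample Quality without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorham and Mackey proved that their classical Stein discrepancy controls Wasserstein convergence when the target log density is strongly concave with bounded third and fourth derivatives. Later work relaxed the concavity but required a Lipschitz score. We assume only a one-sided curvature bound, so that the score may jump or grow arbitrarily fast. Under this assumption, the discrepancy $\mathcal S$ controls Wasserstein convergence if and only if the target satisfies a log-Sobolev inequality. In that case $W_1\le C\max(\mathcal S,\sqrt{\mathcal S})$, with $C$ polynomial in the dimension and a few basic parameters of the target. For log-concave targets on $\mathbb R^d$, the criterion is exactly that the tails be sub-Gaussian. The exponent $1/2$ is optimal, even among infinitely differentiable, strongly log-concave targets.

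## 1 Introduction

A practitioner who runs an approximate sampler needs to know how far its output is from the target. The Stein discrepancy $\mathcal S$ of Gorham and Mackey [GM15] addresses this question using only the score $\nabla\log p$ at the sample points. It is justified by a lower bound. If $\log p$ is strongly concave with bounded, continuous third and fourth derivatives, then $\mathcal S\to0$ forces Wasserstein convergence [GM15, Theorem 2]. Gorham, Duncan, Vollmer and Mackey [GDVM19] extended this guarantee to targets with a Lipschitz score and a fast-coupling Langevin diffusion. They obtained the rate $\mathcal S^{1/3}$, and better rates under further smoothness.

Many standard posteriors satisfy neither set of hypotheses. Lasso and quantile regression have discontinuous scores, and the score of Poisson regression grows exponentially. The usual proof solves the Stein equation with uniformly smooth functions, and such solutions need not exist for these targets.

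We instead construct smooth functions that satisfy a Stein *inequality*, using convexity to give the smoothing error a favorable sign. This leads to a necessary and sufficient condition for convergence control and to the optimal general rate. Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to computable discrepancies and concrete models. Section 5 discusses related work. All proofs are in the appendix.

**Notation** We write $|\cdot|$ for the Euclidean norm and its operator norms, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For $g:\mathbb R^d\to\mathbb R^d$, let $(\nabla g)_{jk}=\partial_kg_j$ and
$$\|g\|=\max\big(\sup|g|,\ \sup|\nabla g|,\ \operatorname{Lip}(\nabla g)\big).$$
Throughout, $Z\sim P$ and $G\sim\mathcal N(0,I_d)$.

## 2 Targets and Quality Measures

Let the target $P$ have density $p=e^{-V}$ with $V:\mathbb R^d\to\mathbb R$. For $\kappa\ge0$, we call $P$ *$\kappa$-semi-log-concave* if
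$$U(x)=V(x)+\tfrac\kappa2|x|^2\quad\text{is convex.}$$
This class contains every log-concave target with full support and every target with a Lipschitz score.

We do not require differentiability. Fix any Borel selection $v(x)\in\partial U(x)$ of subgradients and write $\nabla V(x)=v(x)-\kappa x$. This agrees with the gradient wherever the gradient exists. We always assume that $\mathbb E|Z|+\mathbb E|\nabla V(Z)|<\infty$, which is automatic for log-concave targets.

The Langevin Stein operator and the classical Stein discrepancy of a probability measure $\mu$ are
$$\mathcal Tg=\operatorname{div}g-\nabla V\cdot g,\qquad \mathcal S(\mu)=\sup_{\|g\|\le1}\Big|\int\mathcal Tg\,d\mu\Big|.$$
We set $\mathcal S(\mu)=\infty$ if $\nabla V$ is not $\mu$-integrable. Integration by parts gives
$$\int\varphi\,\mathcal Tg\,dP=-\int g\cdot\nabla\varphi\,dP\qquad(\varphi\in C_c^1),\tag{1}$$
and letting $\varphi\uparrow1$ gives $\mathcal S(P)=0$.

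The Wasserstein distance $W_1(\mu,P)$ is the supremum of $\int h\,d\mu-\mathbb Eh(Z)$ over 1-Lipschitz $h$. Adding the constraint $|h|\le1$ gives the bounded Lipschitz distance $d_{BL}$, which metrizes weak convergence. We say that $\mathcal S$ *controls Wasserstein convergence* if $\mathcal S(\mu_m)\to0$ implies $W_1(\mu_m,P)\to0$ for every sequence of probability measures $\mu_m$.

Finally, $P$ satisfies a *log-Sobolev inequality* with constant $C_{LS}$ if
$$\int\psi^2\log\psi^2\,dP\le2C_{LS}\int|\nabla\psi|^2\,dP$$
for all $\psi\in C_c^\infty$ (equivalently, all bounded Lipschitz $\psi$) with $\int\psi^2dP=1$.

## 3 Lower Bounding the Stein Discrepancy

### 3.1 Characterizing Convergence Control

Our main result identifies the semi-log-concave targets for which the conclusion of [GM15, Theorem 2] holds. It also shows that the conclusion always comes with a square-root rate.

**Theorem 1 (Stein Discrepancy Lower Bound for Semi-log-concave Densities).** *If $P$ is $\kappa$-semi-log-concave, the following are equivalent.*

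*(a) $\mathcal S$ controls Wasserstein convergence.*

*(b) There is $C<\infty$ such that, for every probability measure $\mu$,*
$$W_1(\mu,P)\le C\max\big(\mathcal S(\mu),\sqrt{\mathcal S(\mu)}\big).$$

*(c) $P$ satisfies a log-Sobolev inequality.*

*Moreover, there is a universal constant $c$ such that (b) holds with $C=\Lambda^c$ whenever $\Lambda\ge2$ and $x_0\in\mathbb R^d$ satisfy*
$$\max\big(d,\ \kappa,\ C_{LS},\ \mathbb E|Z-x_0|\big)\le\Lambda\qquad\text{and}\qquad\sup_{|x-x_0|\le1/\Lambda}|\nabla V(x)|\le\Lambda.\tag{2}$$

Under (c), such a $\Lambda$ always exists, because $\nabla V$ is locally bounded. The size of the score enters (2) only on one small ball. For log-concave targets, even this dependence can be replaced by moment information.

**Corollary 2 (Stein Discrepancy Lower Bound for Log-concave Densities).** *Let $V:\mathbb R^d\to\mathbb R$ be convex, and let $\lambda$ be the smallest eigenvalue of $\operatorname{Cov}(Z)$.*

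*(i) $\mathcal S$ controls Wasserstein convergence if and only if $\mathbb E\exp(|Z-\mathbb EZ|^2/\sigma^2)\le2$ for some $\sigma<\infty$. In that case, for a universal $c$ and every $\mu$,*
$$W_1(\mu,P)\le(1+d+\sigma+\lambda^{-1})^c\max\big(\mathcal S(\mu),\sqrt{\mathcal S(\mu)}\big).$$

*(ii) With no tail assumption, there is $C_P<\infty$ such that $d_{BL}(\mu,P)\le C_P\sqrt{\mathcal S(\mu)}$ for every $\mu$.*

### 3.2 Constructing Test Functions

The implication (c)$\Rightarrow$(b) rests on three propositions. The first solves the Stein equation with one derivative of regularity, by a function that is small wherever the score is large.

**Proposition 3 (Weighted Stein Factors).** *Let $P$ be $\kappa$-semi-log-concave and satisfy (2) with $x_0=0$. For each 1-Lipschitz $h$, there is a locally Lipschitz $g$ such that $\mathcal Tg=h-\mathbb Eh(Z)$ almost everywhere and, for a universal $c$,*
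$$|g(x)|\,(1+|\nabla V(x)|)\le\Lambda^c\langle x\rangle^3\ \text{ for all }x,\qquad|\nabla g(x)|\le\Lambda^c\langle x\rangle^3\ \text{ for a.e. }x.$$

Mollifying this solution at scale $\delta$ can create an error of order one near a jump of the score. A sample may put mass exactly there. The second proposition adds a corrector that, on one side, reduces the error to order $\delta$ at every point.

**Proposition 4 (One-sided Smoothing).** *Let $U:\mathbb R^d\to\mathbb R$ be convex and bounded below, and let $v(x)\in\partial U(x)$ for all $x$. Let $g$ be 1-Lipschitz with $|g|(1+|v|)\le1$, and put $q=\operatorname{div}g-v\cdot g$. For each $\delta\in(0,1]$, there is a smooth $\tilde g$ with $\|\tilde g\|\le Cd/\delta$, $\sup|\tilde g-g|\le Cd\delta$, and*
$$\operatorname{div}\tilde g(x)-v(x)\cdot\tilde g(x)\ \ge\ \mathbb E\,q(x+\delta G)-Cd\,\delta\,|v(x)|\qquad\text{for every }x.$$
*Here $C$ is universal.*

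The third proposition lets the discrepancy control both the remaining error and the tails of the sample.

**Proposition 5 (A Coercive Test Function).** *Under the hypotheses of Proposition 3, there is $g_*$ with $\|g_*\|\le\Lambda^c$ and*
$$\mathcal Tg_*(x)\ge\langle x\rangle+\frac{|\nabla V(x)|}{\langle x\rangle^2}-\Lambda^c\qquad\text{for every }x.$$

The square root in Theorem 1 comes from balancing the error $\delta$ against the cost $\mathcal S(\mu)/\delta$.

### 3.3 Optimality of the Square Root

**Theorem 6 (Optimality of the Square-root Rate).** *Fix $d\ge1$.*

*(i) For $p(x)\propto\exp(-|x|^2/2-|x_1|)$, there are $c>0$ and measures $\mu_m\ne P$ with $\mathcal S(\mu_m)\to0$ and $W_1(\mu_m,P)\ge c\sqrt{\mathcal S(\mu_m)}$.*

*(ii) Let $\omega\ge0$ be nondecreasing with $\omega(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$. There are a target with $V\in C^\infty$ and $\nabla^2V\succeq I$, and measures $\mu_m\ne P$, such that $\mathcal S(\mu_m)\to0$ and $W_1(\mu_m,P)\ge m\,\omega(\mathcal S(\mu_m))$.*

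### 3.4 Extension to Arbitrary Differentiable Targets

The curvature assumption cannot simply be deleted from Theorem 1. Without it, there is still an exact criterion, although a less explicit one.

**Proposition 7 (Convergence Control without Curvature).** *For any target with $V\in C^1(\mathbb R^d)$, $\mathcal S$ controls Wasserstein convergence if and only if there are $g_*$ with $\|g_*\|<\infty$ and $B<\infty$ such that $\mathcal Tg_*(x)\ge|x|-B$ for all $x$.*

*The target $p(x)\propto\exp(-x^2/2-\sin x^3)$ on $\mathbb R$ satisfies a log-Sobolev inequality, but its Stein discrepancy does not even control weak convergence.*

## 4 Applying the Bounds

The complete graph and spanner Stein discrepancies of [GM15] are suprema over larger function classes, so they dominate $\mathcal S$. The same is true of their $\ell_1$ versions, which are computed by linear programming. The bounds in Theorem 1(b) and Corollary 2 therefore hold for these computable quantities with the same constants.

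Corollary 2(i) covers every posterior formed from a Gaussian prior and a finite convex loss. Examples include Poisson regression, quantile regression and the hinge loss. It also covers the Bayesian lasso when the design has full column rank.

Theorem 1 covers multimodal targets with superlinear scores, such as $V(x)=\sum_i(x_i^2-1)^2+x^\top Ax+\text{const}$. This potential is semiconvex. It is also a bounded perturbation of a strongly convex function, so (c) holds by the Holley–Stroock principle [BGL14].

For logistic regression with a Laplace prior, $V$ is Lipschitz, so the posterior is not sub-Gaussian. By Corollary 2, the discrepancy then controls weak convergence but not Wasserstein convergence.

## 5 Discussion of Related Work

The original lower bound [GM15] uses the Stein factors of [MG16]. The closest later work is [GDVM19]; see [LMO26] for a survey. For the Langevin operator, [GDVM19, Theorem 6] gives the rate $\mathcal S^{1/3}$ under a Lipschitz score and an integrable Wasserstein decay rate. Those targets satisfy Theorem 1(a), so their exponent improves to $1/2$ with no extra assumption.

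Theorem 7 of [GDVM19] gives the rates $\sqrt{\mathcal S}$ and $\mathcal S\log(1/\mathcal S)$ when the score has bounded derivatives through order two and three, respectively. Related Stein factors for smooth drifts appear in [FSX19, EMS18]. We do not improve the near-linear rate in that smooth class. Theorem 6 shows that it fails without derivative bounds.

Several ingredients of our proofs have precedents.

- Proposition 3 combines a duality argument for the divergence equation, as in [BB03], with an averaged homotopy in the style of de Rham [dR55] and Bogovskiĭ [Bog79].
- Coercive test functions were used to obtain tightness and moment control from kernel Stein discrepancies in [GM17, BSGM24, KBGM22]. The sufficiency half of Proposition 7 follows that approach.
- The Gaussian tilts in Proposition 5 are those of the proximal sampler [LST21].
- The passage from a weighted second-moment inequality to a log-Sobolev inequality is a variant of an argument in [CGW10].

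To our knowledge, the one-sided smoothing of Proposition 4 and the resulting sharp bound are new.

## Appendix

In Appendices A, C and E, whenever (2) is assumed, we translate so that $x_0=0$. The letter $K$ then denotes a quantity in $[1,\Lambda^c]$, with $c$ universal, that may change from line to line.

## A Proof of Theorem 1: Lower Bound for Semi-log-concave Densities

The implication (b)$\Rightarrow$(a) is immediate. We begin with a lemma that needs no curvature assumption.

**Lemma 8 (Tail Bound).** *Suppose that $\Phi\ge1$ is Borel, $B\ge1$, $\|g_*\|\le B$, and $\mathcal Tg_*\ge\Phi-B\mathbf 1_{\{\langle x\rangle\le B\}}$. Then, for a universal $C$, every $R>0$ and every $\mu$,*
$$\int_{\langle x\rangle\ge R}\Phi\,d\mu\le CB^{13}\big(\mathcal S(\mu)+R^{-12}\big).$$
*If $\Phi\ge\langle x\rangle$, it suffices to assume $\mathcal Tg_*\ge\Phi-B$.*

*Proof.* Let $\psi=(\langle x\rangle^2/(R^2+\langle x\rangle^2))^6$. Then $\psi\le\min(1,(\langle x\rangle/R)^{12})$ and $|\nabla\psi|\le12\psi/\langle x\rangle$, and $\nabla^2\psi$ is bounded by a universal constant. Hence $\|\psi g_*\|\le CB$, and
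$$\mathcal T(\psi g_*)=\psi\,\mathcal Tg_*+\nabla\psi\cdot g_*\ge\tfrac12\psi\Phi-13B\psi\mathbf 1_{\{\langle x\rangle\le24B\}}\ge\tfrac12\psi\Phi-13B(24B/R)^{12}.$$
Integrate against $\mu$ and use $\psi\ge2^{-6}$ on $\{\langle x\rangle\ge R\}$. For the last assertion, note that $\mathcal T(2g_*)\ge\Phi-2B\mathbf 1_{\{\langle x\rangle\le2B\}}$. ∎

### A.1 The Log-Sobolev Inequality Is Sufficient

Assume (2) and $\mathcal S(\mu)<\infty$. Fix a 1-Lipschitz $h$, and put $f=h-\mathbb Eh(Z)$ and $\Phi=\langle x\rangle+|\nabla V|/\langle x\rangle^2$. We have $|f(x)|\le|x|+\mathbb E|Z|$. Together with Proposition 5 and Lemma 8, this gives
$$\Phi\ge1+\frac{|\nabla V|}{\langle x\rangle^2},\qquad|f|\le K\Phi,\qquad\int_{\langle x\rangle\ge R}\Phi\,d\mu\le K\big(\mathcal S(\mu)+R^{-12}\big).\tag{3}$$
We use no other properties of $\Phi$.

If $\mathcal S(\mu)\ge1$, taking $R=1$ gives $\int f\,d\mu\le K\mathcal S(\mu)$. It remains to prove that $\int f\,d\mu\le K\sqrt\varepsilon$ whenever $\mathcal S(\mu)\le\varepsilon$ and $0<\varepsilon\le1$.

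**Localizing.** Let $g$ be given by Proposition 3. Fix a smooth nonincreasing $\eta$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Set $\eta_j(x)=\eta(2^{-j}\langle x\rangle)$, so that $\eta_{-1}=\eta_{-2}=0$. For $j\ge0$ and $R=2^j$, define
$$\chi_j=\eta_j-\eta_{j-1},\qquad\bar\chi_j=\eta_{j+1}-\eta_{j-2},\qquad g_j=\chi_jg,\qquad f_j=\chi_jf+\nabla\chi_j\cdot g.$$
The function $\bar\chi_j$ takes values in $[0,1]$, equals 1 on the support of $\chi_j$, and is supported in $\{R/4\le\langle x\rangle\le4R\}$. The first two derivatives of all these cutoffs are bounded by universal constants.

By Proposition 3, $\mathcal Tg_j=f_j$ almost everywhere and $|g_j|(1+|v|)\le KR^4$. Also, $g_j$, $f_j$ and $\kappa x\cdot g_j$ are $KR^4$-Lipschitz. In particular, $\operatorname{div}g_j-v\cdot g_j$ agrees almost everywhere with the $KR^4$-Lipschitz function $f_j-\kappa x\cdot g_j$.

**Smoothing.** The convex function $U$ is bounded below because $e^{-U}$ is integrable. Apply Proposition 4 to $g_j/(KR^4)$ and rescale. For each $\delta\in(0,1]$, this yields $\tilde g_j$ with
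$$\|\tilde g_j\|\le KR^4/\delta,\qquad|\tilde g_j-g_j|\le KR^4\delta,\qquad\mathcal T\tilde g_j\ge f_j-KR^4\delta\,(\langle x\rangle+|\nabla V|)$$
at every point. For the last bound we used $\mathcal T\tilde g_j=\operatorname{div}\tilde g_j-v\cdot\tilde g_j+\kappa x\cdot\tilde g_j$.

Since $\bar\chi_jf_j=f_j$ and $\nabla\bar\chi_j\cdot g_j=0$, it follows that
$$\mathcal T(\bar\chi_j\tilde g_j)\ge f_j-KR^6\delta\,\Phi\,\mathbf 1_{\{\langle x\rangle\ge R/4\}}.$$
Integrating and using (3), we obtain
$$\int f_j\,d\mu\le KR^4\varepsilon/\delta+KR^6\delta\,(\varepsilon+R^{-12}).\tag{4}$$

**Summing.** Let $N\ge0$ be the largest integer with $2^{12N}\le1/\varepsilon$. For $j\le N$, we have $\varepsilon\le R^{-12}$, so $\delta=R^5\sqrt\varepsilon$ is at most 1. With this choice, (4) gives $\int f_j\,d\mu\le K2^{-j}\sqrt\varepsilon$.

Now take $R=2^N>\varepsilon^{-1/12}/2$. Since $|\nabla\eta_N|\le K/R$,
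$$\Big|f-\sum_{j=0}^Nf_j\Big|=\big|(1-\eta_N)f-\nabla\eta_N\cdot g\big|\le KR^2\,\Phi\,\mathbf 1_{\{\langle x\rangle\ge R\}}.$$
By (3), the $\mu$-integral of this remainder is at most $KR^{-10}\le K\varepsilon^{5/6}$. Summing gives $\int f\,d\mu\le K\sqrt\varepsilon$. Taking the supremum over $h$ proves (b) with $C=\Lambda^c$.

### A.2 The Log-Sobolev Inequality Is Necessary

Assume (a). In this subsection, constants $C$ may depend on $P$. We claim that every compactly supported probability measure $\nu$ satisfies
$$\int|x|\,d\nu\le C\,(1+\mathcal S(\nu)).\tag{5}$$
Otherwise, there are $\nu_m$ with $M_m=\int|x|\,d\nu_m\ge m(1+\mathcal S(\nu_m))$. The mixtures $\mu_m=(1-M_m^{-1})P+M_m^{-1}\nu_m$ then satisfy $\mathcal S(\mu_m)\le1/m$, while $\int|x|\,d\mu_m\to\mathbb E|Z|+1$. This contradicts (a).

Apply (5) to $\nu\propto\varphi P$, where $0\le\varphi\in C_c^1$. By (1),
$$\int|x|\varphi\,dP\le C\int(\varphi+|\nabla\varphi|)\,dP.$$
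Taking $\varphi=\langle x\rangle\psi^2$ and using Cauchy–Schwarz gives
$$\int\langle x\rangle^2\psi^2\,dP\le C\int(\psi^2+|\nabla\psi|^2)\,dP\tag{6}$$
for $\psi\in C_c^\infty$. By approximation, (6) holds for all bounded Lipschitz $\psi$.

Inequality (6) implies a Poincaré inequality. If it did not, there would be $\psi_m$ with mean 0, variance 1 and $\int|\nabla\psi_m|^2dP\to0$. By (6), their $L^2(P)$ tails are uniformly small. Since $p$ is continuous and positive, Rellich's theorem on balls gives a subsequence converging in $L^2(P)$. The limit is a constant with variance 1, which is impossible.

Next put $\beta=\kappa+1$ and $dP_0\propto e^{-\beta|x|^2/2}dP$. The measure $P_0$ is 1-strongly log-concave, so it satisfies a log-Sobolev inequality with constant 1; this needs no smoothness [BL00]. Also, $dP_0/dP$ is bounded. For $\psi\in C_c^\infty$ with $\int\psi^2dP=1$, we therefore have
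$$\int\psi^2\log\psi^2\,dP\le\operatorname{KL}(\psi^2P\,\|\,P_0)+C\le2\int\big|\nabla\psi+\tfrac\beta2\psi x\big|^2dP+C\le C\int|\nabla\psi|^2dP+C,$$
where the last step uses (6). A log-Sobolev inequality with an additive constant, together with a Poincaré inequality, implies a log-Sobolev inequality [BGL14, Proposition 5.1.3]. This proves (c). ∎

## B Proof of Corollary 2: Lower Bound for Log-concave Densities

We use two results of Bobkov [Bob99]. First, every log-concave probability measure has a positive Cheeger constant. Second, if it satisfies $\mathbb E\exp(|Z-\mathbb EZ|^2/\sigma^2)\le2$, then $C_{LS}\le C\sigma^2$ with $C$ universal.

**(i)** Conversely, a log-Sobolev inequality implies that such a $\sigma$ exists, by Herbst's argument [BGL14, Section 5.4]. The equivalence thus follows from Theorem 1.

To verify (2), take $x_0=\mathbb EZ=0$. Let $x_*$ minimize $V$, and put $V_0=V-V(x_*)$. Convexity gives $V_0((x+x_*)/2)\le V_0(x)/2$, and hence $\int e^{-V_0/2}\le2^d\int e^{-V_0}$. Therefore
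$$P(V_0>6d)\le2^de^{-3d}<0.1.$$

A real log-concave variable exceeds its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation [LV07, Section 5]. So every half-space that meets $\{|x|\le\sqrt\lambda/4\}$ has probability at least $1/e-1/4>0.1$. By separation, the convex set $\{V_0\le6d\}$ contains this ball.

It follows that $|\nabla V|\le48d/\sqrt\lambda$ on $\{|x|\le\sqrt\lambda/8\}$. Since $\mathbb E|Z|\le\sigma$, condition (2) holds with $\Lambda=C(d+\sigma^2+d/\sqrt\lambda)$.

**(ii)** Here all constants may depend on $P$. The proof of Proposition 3 uses the log-Sobolev inequality only through the Cheeger inequality (8) below, so its conclusion holds for $P$.

Since $V$ is convex and $e^{-V}$ is integrable, $V$ grows at least linearly. Hence, for some $a,b>0$,
$$x\cdot\nabla V(x)\ge|\nabla V(x)|+V(x)-\max_{|\xi|\le1}V(\xi)\ge|\nabla V(x)|+a\langle x\rangle-b.$$
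Consequently,
$$\mathcal T(-x/\langle x\rangle)\ge a+\frac{|\nabla V(x)|-b-d}{\langle x\rangle}.$$
A multiple of $-x/\langle x\rangle$ therefore satisfies the hypothesis of Lemma 8 with $\Phi=1+|\nabla V|/\langle x\rangle^2$. Thus (3) holds for all 1-Lipschitz $h$ with $|h|\le1$. Appendix A.1 now gives $d_{BL}\le C\max(\mathcal S,\sqrt{\mathcal S})$, and the claim follows because $d_{BL}\le2$. ∎

## C Proof of Proposition 3: Weighted Stein Factors

Put $r=1/(2\Lambda)$ and, for $|\xi|\le r$, define
$$u_\xi(x)=\frac{x-\xi}{\langle x\rangle^2}.$$
This field and its derivatives in $(x,\xi)$ through order two are bounded by universal constants. We will use the inequality
$$u_\xi(x)\cdot\nabla V(x)\ge\frac{r|\nabla V(x)|}{\langle x\rangle^2}-3\Lambda.\tag{7}$$
To prove it, let $\xi'=\xi+r\nabla V(x)/|\nabla V(x)|$, or $\xi'=\xi$ if $\nabla V(x)=0$. Then $|\xi'|\le1/\Lambda\le1/2$. Monotonicity of $\partial U$ and (2) give
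$$(x-\xi)\cdot\nabla V(x)-r|\nabla V(x)|=(x-\xi')\cdot\nabla V(x)\ge-\Lambda|x-\xi'|-\kappa|x-\xi'|^2\ge-3\Lambda\langle x\rangle^2.$$

**A measurable solution.** The log-Sobolev inequality implies that the spectral gap satisfies $\lambda_1\ge1/C_{LS}$. Since $U$ is convex, $(\mathbb R^d,|\cdot|,P)$ is an $\mathsf{RCD}(-\kappa,\infty)$ space. The Buser–Ledoux inequality for such spaces [DM21, Corollary 1.2] states that the Cheeger constant $\mathsf h$ satisfies
$$\lambda_1\le\max\big(\tfrac{21}{10}\sqrt\kappa\,\mathsf h,\ \tfrac{22}5\mathsf h^2\big).$$
Hence $1/\mathsf h\le K$. By the coarea formula,
$$\int|\psi|\,dP\le K\int|\nabla\psi|\,dP\quad\text{for Lipschitz }\psi\text{ with median }0.\tag{8}$$

Let $f=h-\mathbb Eh(Z)$, so that $|f|\le K\langle x\rangle$. If $\varphi\in C_c^\infty$ has median $m$, then both $\varphi-m$ and $\langle x\rangle(\varphi-m)$ have median 0. Applying (8) to each gives
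$$\Big|\int f\varphi\,dP\Big|\le K\int\langle x\rangle|\varphi-m|\,dP\le K\int\langle x\rangle|\nabla\varphi|\,dP.$$
By Hahn–Banach, the functional $\nabla\varphi\mapsto-\int f\varphi\,dP$ extends to $L^1(\langle x\rangle P;\mathbb R^d)$ with norm at most $K$. We obtain a Borel field $F_0$ with
$$|F_0|\le K\langle x\rangle p\ \text{ everywhere},\qquad\operatorname{div}F_0=a:=fp\ \text{ in distributions.}$$

**An averaged homotopy.** Let $\tau=c_0/\Lambda$, with a universal $c_0\in(0,1]$ small enough that $\tau|u_\xi|\le1/2$ and $\tau|\nabla u_\xi|\le1/(2d)$. For $0\le t\le\tau$, the map
$$z_t(x)=x+tu_\xi(x)$$
is a diffeomorphism of $\mathbb R^d$, and $\langle z_t\rangle/\langle x\rangle\in[\frac12,\frac32]$. Put $M_t=\det(\nabla z_t)(\nabla z_t)^{-1}$. Since $0<\det\nabla z_t\le e^{1/2}$ and $|(\nabla z_t)^{-1}|\le2$, the matrix $M_t$ and its first derivatives in $(x,\xi)$ are bounded by $K$.

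Let $\xi$ have density $\pi(\xi)\propto(r-|\xi|)_+$, for which $\int|\nabla\pi|=(d+1)/r$. Define
$$F=F_1-F_2,\qquad F_1=\mathbb E_\xi\big[M_\tau F_0(z_\tau)\big],\qquad F_2=\mathbb E_\xi\int_0^\tau M_tu_\xi\,a(z_t)\,dt.$$

We claim that $\operatorname{div}F=a$. Fix $\xi$ and $\varphi\in C_c^\infty$, and put $\varphi_t=\varphi\circ z_t^{-1}$. The chain rule gives
$$(\nabla\varphi_t)\circ z_t=(\nabla z_t)^{-\top}\nabla\varphi,\qquad(\partial_t\varphi_t)\circ z_t=-\nabla\varphi\cdot(\nabla z_t)^{-1}u_\xi.$$
Changing variables, we find
$$\int\varphi a=-\int\nabla\varphi_\tau\cdot F_0-\int_0^\tau\!\!\int a\,\partial_t\varphi_t\,dz\,dt=-\int\nabla\varphi\cdot\Big(M_\tau F_0(z_\tau)-\int_0^\tau M_tu_\xi\,a(z_t)\,dt\Big)dx.$$
Averaging over $\xi$ proves the claim.

**Bounding $F$.** Semiconvexity gives $V(z)\ge V(x)+\nabla V(x)\cdot(z-x)-\frac\kappa2|z-x|^2$. Combining this with (7) and $\Lambda\tau\le1$ yields
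$$p(z_t)\le Kp(x)\exp\big(-tr|\nabla V(x)|/\langle x\rangle^2\big).\tag{9}$$
Both $|F_0|$ and $|a|$ are at most $K\langle\cdot\rangle p$. Using (9) at $t=\tau$ for $F_1$, and integrating it over $t$ for $F_2$, we obtain
$$|F(x)|\le\frac{K\langle x\rangle^3p(x)}{1+|\nabla V(x)|}\qquad\text{for every }x.\tag{10}$$

**Bounding $\nabla F_1$.** Substitute $z=z_\tau$ for $\xi$, so that $\xi(x,z)=x-\langle x\rangle^2(z-x)/\tau$. Then
$$F_1(x)=\int M_\tau\big(x,\xi(x,z)\big)F_0(z)\,\pi\big(\xi(x,z)\big)\,\big(\langle x\rangle^2/\tau\big)^d\,dz.$$
The kernel is locally Lipschitz and is supported in $|z-x|\le1/2$, so $F_1$ is locally Lipschitz. On this support, $|\nabla_x\xi|\le K\langle x\rangle^2$. The logarithmic gradient of $\langle x\rangle^{2d}$ is at most $d$. Differentiating the kernel, changing variables back and using (9), we get
$$|\nabla F_1(x)|\le K\langle x\rangle^3p(x)\int(\pi+|\nabla\pi|)\le K\langle x\rangle^3p(x)\quad\text{a.e.}$$

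**Bounding $\nabla F_2$.** The function $a$ is locally Lipschitz, with $|\nabla a|\le(1+|f||\nabla V|)p$ almost everywhere. So $F_2$ is locally Lipschitz, and
$$|\nabla F_2(x)|\le K\langle x\rangle\,\mathbb E_\xi\int_0^\tau\big(1+|\nabla V(z_t)|\big)p(z_t)\,dt\quad\text{a.e.}$$

Observe that $u_\xi(z_t)=\frac{\langle x\rangle^2+t}{\langle z_t\rangle^2}\,u_\xi(x)$, where the scalar factor lies in $[\frac49,8]$. Since $V$ is semiconvex along lines, $\frac d{dt}V(z_t)=u_\xi(x)\cdot\nabla V(z_t)$ for almost every $t$. Applying (7) at the point $z_t$ therefore gives
$$\frac{r|\nabla V(z_t)|}{2\langle x\rangle^2}\le\frac d{dt}V(z_t)+7\Lambda.$$
Multiply by $p(z_t)$ and integrate over $[0,\tau]$. The derivative term contributes $p(x)-p(z_\tau)\le p(x)$. With (9), this shows that
$$\int_0^\tau|\nabla V(z_t)|\,p(z_t)\,dt\le K\langle x\rangle^2p(x).$$
Hence $|\nabla F_2|\le K\langle x\rangle^3p$ almost everywhere.

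**Conclusion.** Set $g=F/p$. Almost everywhere, $\mathcal Tg=\operatorname{div}F/p=f$ and $\nabla g=\nabla F/p+g\,\nabla V^\top$. The stated estimates follow from (10) and the two gradient bounds. ∎

## D Proof of Proposition 4: One-sided Smoothing

**Truncating the slope.** Let
$$\hat U(x)=\min_y\big\{U(y)+|x-y|/\delta\big\}.$$
This is the largest $1/\delta$-Lipschitz minorant of $U$, and it is convex. If $|v(x)|\le1/\delta$, then the supporting plane of $U$ at $x$ with slope $v(x)$ lies below $\hat U$, so $v(x)\in\partial\hat U(x)$. Choose $\hat v(x)\in\partial\hat U(x)$ with $\hat v=v$ at all such points. Then $|\hat v|\le\min(|v|,1/\delta)$ everywhere.

Suppose that $U$ is differentiable at $x$ and $|v(x)|>1/\delta$. Then a minimizer $y$ in the definition of $\hat U(x)$ differs from $x$, and
$$\hat v(x)\cdot(x-y)\ge\hat U(x)-\hat U(y)\ge|x-y|/\delta.$$
So $|\hat v(x)|=1/\delta$. Since $|v||g|\le1$, we conclude that
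$$|(v-\hat v)\cdot g|\le2\delta|\hat v|\quad\text{a.e.}\tag{11}$$

**Defining $\tilde g$.** Put $\rho=|g|+2\delta$. This function is 1-Lipschitz and satisfies $\rho|\hat v|\le3$. With $X=x+\delta G$, define
$$\bar g(x)=\mathbb E\,g(X),\qquad k(x)=\delta\,\mathbb E\big[\rho(X)\hat v(X)\big],\qquad\tilde g=\bar g+(d+3)k.$$
The field $\bar g$ is the Gaussian mollification at scale $\delta$ of a 1-bounded, 1-Lipschitz function. The field $k$ is the mollification of a function bounded by $3\delta$. Hence $\|\tilde g\|\le Cd/\delta$ and $|\tilde g-g|\le Cd\delta$.

**A convexity inequality.** Fix $x$, write $w=\hat v(x)$, and set
$$D(z)=\delta^{-1}\big(\hat U(x+\delta z)-\hat U(x)\big)-w\cdot z,\qquad m(z)=\rho(x+\delta z)\gamma(z),$$
where $\gamma$ is the standard Gaussian density. The function $D$ is convex, Lipschitz and nonnegative. Also, $D(0)=0$ and $\nabla D(z)=\hat v(x+\delta z)-w$ almost everywhere. We claim that
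$$\int|\nabla D|\,m\le(d+3)A,\qquad\text{where }A=\int(z\cdot\nabla D)\,m.\tag{12}$$

On any line, the derivative of $D$ changes sign at most once, from negative to positive. Integrate by parts on each side of the sign change. The boundary term there is $-2Dm\le0$, and the terms at infinity vanish. Hence
$$\int|\theta\cdot\nabla D|\,m\le\int D\,|\theta\cdot\nabla m|$$
for every unit vector $\theta$. Since $\rho\ge2\delta$, we have $|\nabla\log m(z)+z|\le1$. Averaging over $\theta$ thus gives
$$\int|\nabla D|\,m\le\int D\,|\nabla m|\le\int D\,(1+|z|)\,m.$$

We also have two lower bounds on $A$. Convexity gives $z\cdot\nabla D\ge D$, so $A\ge\int Dm$. Integration by parts gives
$$A=-\int D\,(d+z\cdot\nabla\log m)\,m\ge\int D\,(|z|^2-|z|-d)\,m.$$
Since $1+|z|\le(|z|^2-|z|-d)+(d+2)$, these estimates prove (12).

**Cancelling the error.** By (11) and (12),
$$\begin{aligned}\operatorname{div}\bar g(x)-w\cdot\bar g(x)&=\mathbb E\big[q(X)+(v-\hat v)(X)\cdot g(X)+\nabla D(G)\cdot g(X)\big]\\&\ge\mathbb E\,q(X)-2\delta|w|-\mathbb E\big[\rho(X)|\nabla D(G)|\big]\\&\ge\mathbb E\,q(X)-2\delta|w|-(d+3)A.\end{aligned}$$
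For the corrector, differentiating the Gaussian kernel and integrating by parts gives
$$\operatorname{div}k(x)=\mathbb E\big[\rho(X)\,G\cdot\hat v(X)\big]=A+\delta\,w\cdot\mathbb E\nabla\rho(X)\ge A-\delta|w|.$$
Moreover, $|w\cdot k(x)|\le3\delta|w|$. The terms in $A$ cancel in $\tilde g=\bar g+(d+3)k$, leaving
$$\operatorname{div}\tilde g(x)-w\cdot\tilde g(x)\ge\mathbb E\,q(X)-(4d+14)\,\delta|w|.$$

If $w=v(x)$, the proof is complete. Otherwise $|v(x)|>1/\delta$, so $|g(x)|\le\delta$ and $|\tilde g(x)|\le Cd\delta$. Since $|w|\le|v(x)|$, replacing $w$ by $v(x)$ then costs at most $Cd\delta|v(x)|$. ∎

## E Proof of Proposition 5: A Coercive Test Function

Let $\beta=\kappa+1$. For $y\in\mathbb R^d$, the function $V_y(x)=V(x)+\frac\beta2|x-y|^2$ is 1-strongly convex. Its minimizer $x_y$ depends continuously on $y$ and satisfies
$$\big(\nabla V(x)+\beta(x-y)\big)\cdot(x-x_y)\ge|x-x_y|^2\qquad\text{for all }x.\tag{13}$$
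Let $Z_y\sim P_y\propto e^{-V_y}$. Integrating (13) against $P_y$ and integrating by parts gives $\mathbb E|Z_y-x_y|^2\le d$.

The log-Sobolev inequality implies $W_1(\nu,P)^2\le2C_{LS}\operatorname{KL}(\nu\|P)$ for all $\nu$ [BG99]. Applied to $\psi^2=dP_y/dP$, it also gives $\operatorname{KL}(P_y\|P)\le\frac12C_{LS}\beta^2\,\mathbb E|Z_y-y|^2$. Therefore
$$W_1(P_y,P)\le C_{LS}\,\beta\,\big(|x_y-y|+\sqrt d\big),$$
and so
$$|y|\le|y-x_y|+\sqrt d+\mathbb E|Z|+W_1(P_y,P)\le K\,(1+|y-x_y|).\tag{14}$$

Let $\gamma_\beta$ be the $\mathcal N(0,\beta^{-1}I)$ density, and define
$$g_1(x)=-\int\gamma_\beta(x-y)\,\frac{x-x_y}{\langle x-x_y\rangle}\,dy.$$
Derivatives in $x$ fall only on the Gaussian and on the smooth bounded map $z\mapsto z/\langle z\rangle$, so $\|g_1\|\le K$. This map has divergence at most $d$, and $|z|^2/\langle z\rangle\ge|z|-1$. Using $\nabla_x\gamma_\beta(x-y)=-\beta(x-y)\gamma_\beta(x-y)$ and (13), we obtain
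$$\mathcal Tg_1(x)\ge\int\gamma_\beta(x-y)\,\big(|x-x_y|-1-d\big)\,dy.$$
By (14), $|x-x_y|\ge|y|/K-1-|x-y|$. Hence $\mathcal Tg_1(x)\ge|x|/K-K$.

Finally, (7) with $\xi=0$ gives
$$\mathcal T(-u_0)\ge r|\nabla V|/\langle x\rangle^2-3\Lambda-d.$$
The field $g_*=Kg_1-u_0/r$ therefore has the required properties. ∎

## F Proof of Theorem 6: Optimality of the Square-root Rate

It suffices to treat $d=1$. Indeed, take the product of both $P$ and $\mu$ with $\mathcal N(0,I_{d-1})$. This does not decrease $W_1$. It does not increase $\mathcal S$ either: the terms of $\mathcal Tg$ involving $g_2,\dots,g_d$ integrate to zero, and averaging $g_1$ over the Gaussian coordinates gives a univariate function of norm at most $\|g\|$.

**A perturbation of the target.** Let $V(x)=x^2/2+H(x)+\text{const}$, where $H$ is convex and 1-Lipschitz. Fix $n\ge1$, $\alpha\in[-n,n]$, $\ell\in(0,1]$ and $s>0$, and suppose that
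$$V'(\alpha+\ell/2)-V'(\alpha)\ge s.$$
Below, $c_n$ and $C_n$ are positive constants that depend only on $n$, and in particular not on $H$. On $[-n-2,n+2]$, we have $c_n\le p\le C_n$ and $|V'|\le C_n$.

Put $I=[\alpha,\alpha+\ell]$ and define
$$\theta=\frac1{p(\alpha)}\int_I\big(V'-V'(\alpha)\big)\,dP,\qquad\nu=P|_{I^c}+P(I)\,\delta_\alpha+\theta\,P|_{(\alpha,\infty)},\qquad\mu=\frac\nu{\nu(\mathbb R)}.$$
Since $V'$ is nondecreasing, $c_ns\ell\le\theta\le C_n$. In particular, $1\le\nu(\mathbb R)\le C_n$.

If $\|g\|\le1$, then $\int\mathcal Tg\,dP=0$ and $\int_\alpha^\infty\mathcal Tg\,dP=-p(\alpha)g(\alpha)$. By the choice of $\theta$,
$$\int\mathcal Tg\,d\nu=\int_I\Big[g'(\alpha)-g'(x)+V'(x)\big(g(x)-g(\alpha)\big)\Big]dP(x).$$
The right side has absolute value at most $C_n\ell^2$.

On the other hand,
$$\int_\alpha^\infty(x-\mathbb EZ)\,dP=\iint_{x>\alpha\ge y}(x-y)\,dP(x)\,dP(y)\ge c_n.$$
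Thus $\int(x-\mathbb EZ)\,d\nu\ge c_n\theta-C_n\ell^2$. Testing with $h(x)=x$, we conclude that
$$\mathcal S(\mu)\le C_n\ell^2\quad\text{and}\quad W_1(\mu,P)\ge c_ns\ell\qquad\text{whenever }\ell\le c_ns.\tag{15}$$

**(i)** Apply (15) with $H(x)=|x|$, $n=1$, $\alpha=-\ell/4$ and $s=2$, and let $\ell\downarrow0$.

**(ii)** For each $n\ge1$, choose $0<\ell_n\le\min(1,c_n2^{-n})$ so small that
$$C_n\ell_n^2\le1/n\qquad\text{and}\qquad n\,\omega(C_n\ell_n^2)\le c_n2^{-n}\ell_n.$$
This is possible because $\omega(\varepsilon)=o(\sqrt\varepsilon)$. Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[\frac12,\infty)$. Set
$$H'(x)=\sum_{n\ge1}2^{-n}\zeta\big((x-n)/\ell_n\big).$$
The sum is locally finite, so $H$ is smooth, convex and 1-Lipschitz. Applying (15) with $\alpha=n$, $\ell=\ell_n$ and $s=2^{-n}$ gives the required sequence. ∎

## G Proof of Proposition 7: Convergence Control without Curvature

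**Sufficiency.** Suppose that $g_*$ exists and $\mathcal S(\mu_m)\to0$. Lemma 8 with $\Phi=\langle x\rangle$ gives
$$\lim_{R\to\infty}\limsup_m\int_{\langle x\rangle\ge R}\langle x\rangle\,d\mu_m=0.$$
So the sequence is tight, and it suffices to show that every weak limit point $\mu$ equals $P$.

Since $\nabla V$ is continuous, $\int\mathcal Tg\,d\mu=0$ for all $g\in C_c^\infty$, and hence for all $g\in C_c^1$. Take $g=\varphi e_i/p$ with $\varphi\in C_c^\infty$. This shows that the measure $p^{-1}\mu$ has zero distributional gradient. It is therefore a multiple of Lebesgue measure, and $\mu=P$.

**Necessity.** The proof of (5) did not use curvature. So every probability measure $\nu$ on $\{|x|\le n\}$ satisfies
$$\sup_{\|g\|\le C}\int\big(\mathcal Tg-|x|+C\big)\,d\nu\ge0,$$
with $C$ independent of $n$. The integral is affine and continuous in each of $g$ and $\nu$, and these measures form a weakly compact convex set. By the minimax theorem, there is $g_n$ with $\|g_n\|\le C$ and $\mathcal Tg_n\ge|x|-C-1$ on $\{|x|\le n\}$. By Arzelà–Ascoli, a subsequence converges in $C^1_{\rm loc}$ to the required $g_*$.

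**The example.** The target is a bounded perturbation of a Gaussian, so it satisfies a log-Sobolev inequality by the Holley–Stroock principle. The function $V'(x)=x+3x^2\cos x^3$ has sign $(-1)^j$ at $x=(j\pi)^{1/3}$ for $j\ge1$. Hence the gaps between its zeros tend to 0 as $x\to\infty$.

Choose $a_n\ge n$ so large that each interval $[a_n+\frac in,a_n+\frac{i+1}n)$, for $0\le i<n^2$, contains a zero of $V'$. Let $\mu_n$ be uniform on one zero from each interval. For $\|g\|\le1$,
$$\Big|\int\mathcal Tg\,d\mu_n\Big|=\Big|\int g'\,d\mu_n\Big|\le\frac1n+\frac{|g(a_n+n)-g(a_n)|}n\le\frac3n.$$
Thus $\mathcal S(\mu_n)\to0$, although all the mass of $\mu_n$ escapes to infinity. ∎
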